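# Every Deterministic Treatment Is a Regression Discontinuity: Dimension-Free Causal Estimation for Text without Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we want the causal effect of an attribute that is read off a document: say, whether a complaint that sounds polite is answered sooner. The document determines the treatment, so overlap fails completely. The usual remedy assumes that some part of the document drives the treatment but is irrelevant to the outcome. We show that smoothness can replace this assumption. Let documents be vectors with an unknown smooth density relative to a known log-concave reference law, and let the attribute be *any* known measurable function of the document. Optimal transport between treated and control documents cuts the space into line segments, each of which is a one-dimensional regression discontinuity design. Under Hölder smoothness $s$, the average effect at their cutoffs can be estimated at rate $n^{-s/(2s+1)}$, and undersmoothing gives valid confidence intervals. For a Gaussian or uniform-cube reference, the bound depends on neither the dimension nor the shape of the decision boundary. The rate is minimax optimal. For a Gaussian reference and $s\ge1$, a polynomial-time procedure attains it up to logarithms for a related average effect. We also find the optimal exponent for the effect on all treated documents under band-limited smoothness, and the optimal rate for discrete tokens.

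## 1 Introduction

We study the effect of a property of a document on what happens next. For instance, does a complaint get a faster reply because it comes across as polite? Polite and impolite complaints also differ in topic and fluency, so we must adjust for the text. But the text fixes whether the complaint is polite, and no document could have been in the other group.

Gui and Veitch (2023) treat this violation of overlap as only apparent. They posit a part of the text that affects the outcome solely through the treatment, and they assume that overlap holds once this part is dropped. A fitted outcome model decides what to drop. Since the data constrain the control regression only on control documents, that decision rests on how the model extrapolates. The underlying question remains: *what can be learned when the treatment is an arbitrary function of high-dimensional data, all of which may affect the outcome?*

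A first idea is to compare similar documents on either side of the decision boundary, as in a regression discontinuity (RD) design. There are two obstacles. A text attribute comes with no running variable, and its boundary may be arbitrarily irregular. Also, in high dimension no two sampled documents are similar.

Neither obstacle changes the rate. The main idea is to let optimal transport supply the running variable. Moving the control population onto the treated population at least total distance splits the space into segments. Every segment has the same treated fraction, and contains a point near which both groups are present at every scale. We apply a local polynomial on each segment and average. Only the average has to be estimated, so no segment needs to contain two observations. Our contributions are:

1. We define an average effect at the decision boundary for every measurable attribute, and identify it under continuity (Theorem 1).
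2. We estimate it at the one-dimensional rate $n^{-s/(2s+1)}$, uniformly over attributes and dimensions, and prove a central limit theorem (Theorem 2). No outcome model is fitted. The rate cannot be improved, even for a constant effect (Theorem 3).
3. We give a polynomial-time estimator that uses the attribute only as a black box and loses only powers of $\log n$ (Theorem 4).
4. We obtain the sharp exponent $1/6$ for the estimand of Gui and Veitch under band-limited smoothness (Theorem 5), and the sharp rate $n^{-1/3}+m^{-1/2}$ for documents of $m$ discrete tokens (Theorem 6).

**Related work.** Pryzant et al. (2021) and Gui and Veitch (2023) formulate the causal question for text attributes. D'Amour et al. (2021) show how restrictive overlap is in high dimension. Clivio et al. (2026) and Neubrander et al. (2026) study how representations affect overlap. Mou et al. (2023) give instance-optimal results without strict overlap for kernel classes.

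For a scalar cutoff, identification is due to Hahn et al. (2001) and the optimal rate to Porter (2003). Narita and Yata (2021) handle algorithmic rules by perturbing their inputs, an idea that Section 4.3 builds on. The closest rate results are those of Cattaneo et al. (2025) for boundaries in the plane and Chen and Gao (2025) for integrals over smooth submanifolds. The latter give $n^{-s/(2s+1)}$ in codimension one. These analyses fix the dimension and require a regular boundary. We remove both restrictions. In exchange we need a smooth covariate density, which Theorem 3 shows is unavoidable. Minimax linear methods (Donoho, 1994; Armstrong and Kolesár, 2018; Imbens and Wager, 2019) optimize weights for a given design, but do not say how accurate the result is for an arbitrary rule.

Our main tool is the needle decomposition of Klartag (2017), from whom we also take the idea of bounding segment lengths by the spread of the transport potential. The choice of cutoff is a quantitative version of an argument of Kolyada (1983). Combining one-dimensional reduction with Remez's inequality goes back to Carbery and Wright (2001) and Nazarov et al. (2003). Such polynomial inequalities were used for extrapolation by Kalavasis et al. (2024) and for causal effects by Cai et al. (2025).

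## 2 Notation and Problem Setup

A document is a vector $X$ in an open convex set $\mathcal X\subseteq\mathbb R^m$, such as an embedding or the seed of a generative model. The treatment is $A=A(X)\in\{0,1\}$, where $A(\cdot)$ is a known Borel function, such as a politeness classifier. Let $Y(a)\in[-1,1]$ be the outcome had the reader perceived attribute $a$. We observe $n$ independent copies of $(X,Y)$, with $Y=Y(A)$. Write
$$Q_a(x)=\mathbb E[Y(a)\mid X=x],\qquad \tau(x)=Q_1(x)-Q_0(x).$$
The controlled direct effect of Gui and Veitch is $\mathrm{CDE}=\mathbb E[\tau(X)\mid A=1]$.

**Reference law.** We know a law $\Pi$ on $\mathcal X$ with density $e^{-\Psi}$, where $\Psi$ is smooth and convex. Let $\sigma^2$ be its Poincaré constant, so that $\mathrm{Var}_\Pi f\le\sigma^2\,\mathbb E_\Pi|\nabla f|^2$. In every dimension, $\sigma=1$ for the standard Gaussian and $\sigma=1/\pi$ for the uniform law on the unit cube. For every isotropic log-concave law, $\sigma^2\le C\log(2m)$ (Klartag, 2023). Put
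$$p=\Pi(A=1),\qquad \kappa=\min(p,1-p).$$
Our only condition on the attribute is $\kappa\ge\kappa_0>0$. The true law of $X$ has an *unknown* density $r$ with respect to $\Pi$. Unsubscripted expectations refer to the true law.

**Smoothness.** A function is in $H^s(L)$ if its restriction $\varphi$ to each unit-speed line satisfies, with $k=\lceil s\rceil-1$,
$$|\varphi^{(j)}|\le L\quad(0\le j\le k),\qquad |\varphi^{(k)}(t)-\varphi^{(k)}(t')|\le L|t-t'|^{s-k}.$$
For $\beta,\gamma>0$ and $L\ge2$, our model is
$$Q_0,Q_1\in H^\beta(L),\qquad r\in H^\gamma(L),\qquad 1/L\le r\le L. \tag{2.1}$$
Set $s=\min(\beta,\gamma)$ and $k=\lceil s\rceil-1$. The constants $c,C$ may change from line to line and depend only on $\beta,\gamma,L,\kappa_0$. By Leibniz's rule, $r$, $rQ_0$ and $rQ_1$ all lie in $H^s(C)$.

## 3 Identification and Causal Estimand

The CDE is not identified under (2.1) in general, since we can add a bump to $Q_0$ inside the treated region. We therefore look for a probability measure $\mu$, determined by $(\Pi,A)$, for which we can learn
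$$\tau_\mu=\frac{\mu(r\tau)}{\mu(r)},\qquad\text{where }\mu(f)=\int f\,d\mu .$$
Every $\tau_\mu$ is an average of conditional effects with nonnegative weights. It equals the CDE when the effect is constant.

**Decomposing the document.** We use the following result.

**Needle decomposition** (Klartag, 2017, Theorems 1.2, 1.4 and 1.5, applied to $A-p$). *Let $m\ge2$. There is a 1-Lipschitz function $u$ maximizing $\mathbb E_\Pi[(A-p)u(X)]$ among such functions. Up to a null set, $\mathcal X$ is partitioned into open intervals of lines, called rays, along which $u$ increases at unit speed. Let $W$ be the ray containing $X$, and let $S=u(X)$. Under $\Pi$, almost surely:*

- *(N1) $\Pi(A=1\mid W)=p$.*
- *(N2) Given $W$, the variable $S$ has a smooth positive log-concave density $\phi_W$ on the interval $u(W)$. If $\nabla^2\Psi\succeq I$, then $(-\log\phi_W)''\ge1$.*

The rays cover almost all of $\mathcal X$ because $A-p$ never vanishes. They are labelled by the Borel map $x\mapsto(x-u(x)\nabla u(x),\nabla u(x))$. For $m=1$ we take $u(x)=x$ and a single ray.

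Thus $W$ discards one coordinate of the document and has perfect overlap under $\Pi$. It plays the role of the confounding part in Gui and Veitch. Here it is constructed, and the outcome may also depend on the discarded coordinate $S$.

**The cutoff effect.** Along a ray, treatment may switch infinitely often, so we must still choose a cutoff. Let $F_W$ be the distribution function of $\phi_W$, and let $U=F_W(S)$, which is uniform given $W$. Define
$$G_W(q)=\mathbb E_\Pi[(A-p)1\{U\le q\}\mid W],$$
and let $q_W$ be the smallest maximizer on $[0,1]$ of
$$|G_W(q)|+\tfrac\kappa2\,q(1-q). \tag{3.1}$$
The first term finds the split that best separates the groups. The second keeps that split out of the tails. Put $c_W=F_W^{-1}(q_W)$, and let $X^\circ$ be the point of the ray $W$ at which $u=c_W$.

The *cutoff effect* $\tau^\circ$ is $\tau_\mu$ with $\mu$ the law of $X^\circ$ under $\Pi$. It does not depend on the sample size or the smoothness. For a Gaussian reference and $A=1\{x_1>0\}$, taking $u=x_1$ gives the usual RD estimand $\mathbb E[\tau(X)\mid X_1=0]$.

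**Identification.** For $0<h\le\kappa/20$, define the windows
$$E_a=\{A=a,\ |U-q_W|\le h\},\qquad a\in\{0,1\}.$$

**Theorem 1.** *Assume the following.*

1. *(Design) $\Pi$ and $A$ are as in Section 2.*
2. *(Continuity) $Q_0$, $Q_1$ and $r$ are continuous, and $1/L\le r\le L$.*

*Then, almost surely, for both $a$ and all $0<h\le\kappa/20$,*
$$\kappa/10\le q_W\le1-\kappa/10,\qquad \Pi(E_a\mid W)\ge\kappa h/2. \tag{3.2}$$
*With $w_a=1_{E_a}/\Pi(E_a\mid W)$, the cutoff effect is identified as*
$$\tau^\circ=\lim_{h\to0}\left(\frac{\mathbb E[w_1Y]}{\mathbb E[w_1]}-\frac{\mathbb E[w_0Y]}{\mathbb E[w_0]}\right).$$

The proof is in Appendix A. Inequality (3.2) takes the place of overlap, and it holds for every attribute.

## 4 Method

### 4.1 Weighting estimators

Let $w_a$ be a weight that vanishes unless $A=a$. It may depend on $X$ and on independent simulation noise. Define
$$\hat\theta_a=\frac{\sum_iw_{a,i}Y_i}{\sum_iw_{a,i}},\qquad \hat\tau=\hat\theta_1-\hat\theta_0. \tag{4.1}$$
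A ratio with zero denominator is set to zero. For risk bounds, each $\hat\theta_a$ is clipped to $[-1,1]$. The denominators remove the need to know $r$.

**Lemma 1.** *Suppose that, for both $a$ and each $f\in\{r,rQ_0,rQ_1\}$,*
$$|\mathbb E_\Pi[w_af(X)]-\mu(f)|\le\varepsilon,\qquad \mathbb E_\Pi w_a^2\le v. \tag{4.2}$$
*Then $\mathbb E(\hat\tau-\tau_\mu)^2\le C(\varepsilon^2+v/n)$.*

### 4.2 The ray estimator

Take $w_a=1_{E_a}K_a(S)$. Here $K_a$ is the polynomial of degree at most $k$, with coefficients depending on $W$, that solves
$$\mathbb E_\Pi[w_a\,(S-c_W)^j\mid W]=1\{j=0\},\qquad 0\le j\le k. \tag{4.3}$$
These weights are computed from $\Pi$ and $A(\cdot)$ alone. The standard error is given by
$$\widehat{\mathrm{se}}^2=\sum_{a}\frac{\sum_iw_{a,i}^2(Y_i-\hat\theta_a)^2}{(\sum_iw_{a,i})^2}.$$

**Validity.** The main result is the following.

**Theorem 2.** *Assume the following.*

1. *(Reference) $\Pi$ is log-concave as in Section 2, in any dimension, with Poincaré constant $\sigma^2$.*
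2. *(Attribute) $A(\cdot)$ is Borel and $\kappa\ge\kappa_0$.*
3. *(Smoothness) Model (2.1) holds.*

*Then, for $0<h\le\kappa/20$, the ray estimator satisfies*
$$\mathbb E(\hat\tau-\tau^\circ)^2\le C\Big((\sigma h)^{2s}+\frac1{nh}\Big).$$
*In particular, $h=\min\{\kappa/20,(n\sigma^{2s})^{-1/(2s+1)}\}$ gives*
$$\big(\mathbb E(\hat\tau-\tau^\circ)^2\big)^{1/2}\le C\Big(n^{-1/2}+(\sigma/n)^{s/(2s+1)}\Big).$$
*Suppose also that $\mathrm{Var}(Y\mid X)$ is bounded away from zero, $nh\to\infty$ and $nh(\sigma h)^{2s}\to0$. Then the unclipped estimator satisfies*
$$(\hat\tau-\tau^\circ)/\widehat{\mathrm{se}}\ \overset d\to\ N(0,1).$$
*The dimension, the attribute and the distributions may all change with $n$.*

Lemma 1 and Theorem 2 are proved in Appendix B. The estimator uses a fraction of order $h$ of the documents, just as a scalar RD estimator does. The Poincaré inequality ensures that these documents typically lie within distance of order $\sigma h$ of their cutoffs.

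**Optimality.** The textbook design is already the hardest case.

**Theorem 3.** *Let $\Pi=N(0,I_m)$ and $A=1\{x_1>0\}$. If $\beta\le\gamma$, let $m\ge1$ be arbitrary. If $\gamma<\beta$, let $m$ be sufficiently large in terms of $n$. Then every estimator has root mean squared error at least $c\,n^{-s/(2s+1)}$ at some law in (2.1) with a constant effect.*

The proof is in Appendix C. Because the effect is constant, choosing another weighted estimand cannot help. The second case shows that a dimension-free bound requires smoothness of $r$.

**Remark (mixtures).** The reference need not be unimodal. Let $\Pi=\sum_z\lambda_z\Pi_z$, where $z$ is a latent topic. Suppose the components satisfying our conditions, with a common bound on $\sigma$, have total weight $\lambda\ge\kappa_0$. Draw $z$ from its posterior under $\Pi$ given $X$. Use that component's weight divided by $\lambda$, or zero if it fails the conditions. Then (4.2) holds with $\mu=\sum\lambda_z\mu_z/\lambda$, the sum running over the retained components. So the risk bounds of Theorems 2, 4 and 6 extend to mixtures.

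### 4.3 The stencil estimator

Finding the rays requires high-dimensional optimal transport. For $\Pi=N(0,I_m)$, short random lines can replace them. Set
$$h=n^{-1/(2s+1)},\qquad \ell=\log n,\qquad R=C_0\ell,\qquad N=\lceil C_0m\ell\rceil,$$
where $C_0$ is a large constant. To *noise $X$ to level $t$*, draw $Z_t=(1-t)X+\sqrt{t(1-t)}\,\xi$ with $\xi\sim N(0,I_m)$. Under $\Pi$, we then have $X\mid Z_t\sim N(Z_t,tI_m)$.

Run the following steps independently for each observed document.

1. **Pair.** Noise $X$ to level $t_1=n^{-2}$ and draw $X'\sim N(Z_{t_1},t_1I_m)$. Put $w'=1\{A(X')\ne A(X)\}$.
2. **Direction.** Draw $t\in[t_1,h^2]$ with $\log t$ uniform, and noise $X$ to level $t$. With fresh standard Gaussian vectors $\xi_j$, compute $\hat D=N^{-1}\sum_{j\le N}\xi_jA(Z_t+\sqrt t\,\xi_j)$. Put $V=\hat D/|\hat D|$, or $V=e_1$ if $\hat D=0$.
3. **Stencil.** Put $S_0=\langle X-Z_t,V\rangle/\sqrt t$ and $B=X-\sqrt t\,S_0V$. Draw independent standard normals $S_1,\dots,S_{2k+1}$ and form $X^{(j)}=B+\sqrt t\,S_jV$ for $0\le j\le 2k+1$. Accept if exactly $k+1$ of these points are treated, all $|S_j|\le R$, and $|S_i-S_j|\ge1/R$ for $i\ne j$.
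4. **Weight.** On rejection put $w''=0$. On acceptance put
$$w''=(2k+2)\prod_{j\ne0:\ A(X^{(j)})=A(X)}\frac{S_j}{S_j-S_0}.$$

Now use (4.1) with $w_a=(w'+w'')1\{A=a\}$. No outcomes are needed at the simulated points.

**Theorem 4.** *Assume the three conditions of Theorem 2, with $\Pi=N(0,I_m)$, $s\ge1$ and $n\ge3$. The stencil estimator uses $O(m\log n)$ evaluations of $A(\cdot)$ and $O(m^2\log n)$ arithmetic operations per document. There is a probability measure $\mu_n$, not depending on $r$, $Q_0$ or $Q_1$, such that*
$$\big(\mathbb E(\hat\tau-\tau_{\mu_n})^2\big)^{1/2}\le C(\log n)^C\,n^{-s/(2s+1)}.$$

The proof is in Appendix D. Informally, as the noise is removed, uncertainty about the treatment must be resolved at some scale. If this happens below $t_1$, the pair step finds documents of opposite treatment whose regression values nearly agree. Otherwise the propensity given the noised document has a large gradient at some scale, and lines along that gradient meet both groups.

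## 5 Extensions

### 5.1 The controlled direct effect

To reach all treated documents we must extrapolate along each ray. Call $f$ *band-limited* if its restriction $\varphi$ to each unit-speed line satisfies $|\varphi^{(j)}|\le L^{j+1}$ for all $j\ge0$.

**Theorem 5.** *Assume the following.*

1. *$\nabla^2\Psi\succeq I$, the attribute is Borel, and $\kappa\ge\kappa_0$.*
2. *$Q_0$ and $r$ are band-limited, and $1/L\le r\le L$.*

*Then the CDE can be estimated with root mean squared error $n^{-1/6+o(1)}$, uniformly over dimensions, references and attributes. No larger exponent is attainable uniformly over this class.*

The proof is in Appendix E. Nothing is assumed about $Q_1$ beyond boundedness, so the effect may be arbitrarily heterogeneous.

### 5.2 Discrete tokens

Now let $X\in\Sigma^m$ for a finite vocabulary $\Sigma$. There are no lines in this space, but the Lipschitz case survives.

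**Theorem 6.** *Assume the following.*

1. *$\Pi$ is a product law with full support, the attribute is arbitrary, and $\kappa\ge\kappa_0$.*
2. *Replacing one token changes each of $Q_0,Q_1,r$ by at most $L/\sqrt m$, and $1/L\le r\le L$.*

*Then there are weights and a probability measure $\mu_n$, determined by $(\Pi,A,n)$, for which*
$$\big(\mathbb E(\hat\tau-\tau_{\mu_n})^2\big)^{1/2}\le C(n^{-1/3}+m^{-1/2}).$$
*For the majority of an odd number $m$ of fair bits, this rate is optimal, even with a constant effect.*

The proof is in Appendix F. The scale $m^{-1/2}$ permits confounding bias of constant order. The remark on mixtures extends the upper bound to topic mixtures.

## 6 Discussion

A treatment that is a function of the covariates violates overlap everywhere. Under the conditions above, it is nonetheless no harder to analyze, in rate, than a scalar cutoff. This holds even when the dimension is so large that the outcome regression cannot be learned. Nothing in the argument is specific to language, so it also covers image attributes and decisions made by algorithms.

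The assumptions have a cost. We must be able to evaluate the attribute, and we need a reference law that is correct up to a bounded smooth factor. For natural text, this asks a lot of a generative model. Outside Theorem 5, the estimand is a weighted average effect, and in Theorems 4 and 6 its weights change with $n$. The constants are not optimized, and we have not evaluated the estimators empirically. Higher-order smoothness for discrete tokens remains open, as does an efficient algorithm for general log-concave references.

## A Proof of Causal Identification

The function (3.1) is continuous in $q$ and measurable in $W$, so $q_W$ is measurable. Fix a ray and write $G=G_W$.

We have $G(0)=0$, and $G(1)=0$ by (N1). Since $G$ is 1-Lipschitz, $|G(q)|\le\min(q,1-q)$. As $\kappa\le1/2$, the objective (3.1) is at most $\frac54\min(q,1-q)$. Its value at $1/2$ is at least $\kappa/8$. Hence $\min(q_W,1-q_W)\ge\kappa/10$.

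Suppose $G(q_W)\ge0$. Then $q_W$ also maximizes $G(q)+\frac\kappa2q(1-q)$, whose second term is $\kappa/2$-Lipschitz. Therefore
$$G(q_W)-G(q_W-h)\ge-\kappa h/2,\qquad G(q_W+h)-G(q_W)\le\kappa h/2.$$
By the first inequality, the event $\{A=1,\ q_W-h\le U\le q_W\}$ has conditional probability at least $(p-\kappa/2)h$. By the second, $\{A=0,\ q_W\le U\le q_W+h\}$ has conditional probability at least $(1-p-\kappa/2)h$. Both bounds are at least $\kappa h/2$. If $G(q_W)<0$, apply the same argument to $1-A$. This proves (3.2).

Let $f$ be bounded and continuous. Then $\mathbb E_\Pi[w_af(X)\mid W]$ averages $f$ over a set that shrinks to $X^\circ$, because $F_W^{-1}$ is continuous. Dominated convergence gives $\mathbb E_\Pi[w_af(X)]\to\mu(f)$. Since $w_a$ vanishes unless $A=a$,
$$\mathbb E[w_aY]=\mathbb E_\Pi[w_a\,rQ_a],\qquad \mathbb E[w_a]=\mathbb E_\Pi[w_a\,r]. \tag{A.1}$$
Taking $f=rQ_a$ and $f=r$ finishes the proof. ∎

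## B Proof of the Rate and Asymptotic Normality

**Proof of Lemma 1.** Put $N_0=\mu(rQ_a)$, $D_0=\mu(r)\ge1/L$ and $\theta_a=N_0/D_0\in[-1,1]$. Let $\hat N$ and $\hat D$ be the sample means of $w_aY$ and $w_a$. By (A.1) and (4.2), they estimate $N_0$ and $D_0$ with bias at most $\varepsilon$ and variance at most $Lv/n$.

If $|\hat D-D_0|\le D_0/2$, then
$$|\hat\theta_a-\theta_a|\le2(|\hat N-N_0|+|\hat D-D_0|)/D_0.$$
Otherwise, clipping gives $|\hat\theta_a-\theta_a|\le2\le4|\hat D-D_0|/D_0$. Square, take expectations, and use $\tau_\mu=\theta_1-\theta_0$. ∎

We now prove Theorem 2.

**Step 1: the windows are short.** Fix a ray. Put $M=\sup\phi_W$ and $J=\phi_W\circ F_W^{-1}$. By (N2), the derivative $J'=(\log\phi_W)'\circ F_W^{-1}$ is nonincreasing. So $J$ is concave and nonnegative, which gives $J(q)\ge M\min(q,1-q)$.

By (3.2), $J\ge\kappa M/20$ on $[q_W-h,q_W+h]$. Since $(F_W^{-1})'=1/J$, on $E_a$ we have
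$$|S-c_W|\le b:=\frac{20h}{\kappa M}.$$

A density bounded by $M$ has variance at least $1/(12M^2)$, so $b\le Ch\,\mathrm{sd}(S\mid W)$. The Poincaré inequality implies exponential concentration of Lipschitz functions (Gromov and Milman, 1983). In particular, $\|S-\mathbb E_\Pi S\|_{L^q(\Pi)}\le Cq\sigma$ for $q\ge2$. Jensen's inequality with $q=\max(s,2)$ now gives
$$\mathbb E_\Pi b^s\le Ch^s\,\|S-\mathbb E_\Pi S\|_{L^q(\Pi)}^s\le C(\sigma h)^s. \tag{B.1}$$

**Step 2: the weights are bounded.** Put $T=(S-c_W)/b$. Given $W$ and $E_a$, this variable lies in $[-1,1]$ and has density at most
$$\frac{Mb}{\kappa h/2}=\frac{40}{\kappa^2}.$$
Let $z(T)=(1,T,\dots,T^k)^\top$ and $\Gamma_a=\mathbb E_\Pi[z(T)z(T)^\top\mid W,E_a]$.

The probability densities on $[-1,1]$ bounded by $40/\kappa_0^2$ form a weak-$*$ compact set. On this set the moment matrix is continuous and positive definite. Hence $\Gamma_a\succeq cI$. The solution of (4.3) is therefore unique, and equals
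$$w_a=\frac{1_{E_a}}{\Pi(E_a\mid W)}\,z(0)^\top\Gamma_a^{-1}z(T).$$
It satisfies
$$|w_a|\le C/h,\qquad \mathbb E_\Pi[|w_a|\mid W]\le C,\qquad \frac1{2h}\le\mathbb E_\Pi w_a^2\le\frac Ch. \tag{B.2}$$
The lower bound follows from Cauchy–Schwarz, because $\mathbb E_\Pi w_a=1$ and $\Pi(E_a)\le2h$.

**Step 3: bias.** Let $f\in H^s(C)$. On the window, $f$ differs by at most $Cb^s$ from its degree-$k$ Taylor polynomial along the ray at $X^\circ$. By (4.3) and (B.2),
$$|\mathbb E_\Pi[w_af(X)\mid W]-f(X^\circ)|\le Cb^s.$$
By (B.1), condition (4.2) holds with $\varepsilon=C(\sigma h)^s$ and $v=C/h$. Lemma 1 gives the risk bound.

**Step 4: normality.** Put $\zeta_a=w_a(Y-\theta_a)$. Steps 2 and 3, with the lower bound on $\mathrm{Var}(Y\mid X)$, give
$$|\mathbb E\zeta_a|\le C(\sigma h)^s=o\big((nh)^{-1/2}\big),\qquad |\zeta_a|\le C/h,\qquad \mathbb E\zeta_a^2\asymp1/h.$$
Let $\zeta=\zeta_1-\zeta_0$. Since $\zeta_0\zeta_1=0$, we have $\mathbb E\zeta^2=\mathbb E\zeta_0^2+\mathbb E\zeta_1^2$. Also $|\zeta|/\sqrt{n\mathbb E\zeta^2}=O((nh)^{-1/2})\to0$. With bars denoting sample means, Lindeberg's theorem gives
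$$\sqrt n\,\bar\zeta\big/\sqrt{\mathbb E\zeta^2}\ \overset d\to\ N(0,1).$$

Now $\hat\theta_a-\theta_a=\bar\zeta_a/\bar w_a$, where $\bar\zeta_a=O_P((nh)^{-1/2})$ and $\bar w_a/\mu(r)\to1$ in probability. Hence
$$\hat\tau-\tau^\circ=\bar\zeta/\mu(r)+o_P\big((nh)^{-1/2}\big).$$

Finally, the sample mean of $h\zeta_a^2$ has variance at most $C/(nh)$. The sample mean of $hw_a^2$ is $O_P(1)$, so replacing $\theta_a$ by $\hat\theta_a$ changes the former mean by $o_P(1)$. Thus $n\,\mu(r)^2\,\widehat{\mathrm{se}}^2/\mathbb E\zeta^2\to1$ in probability, and Slutsky's theorem applies. ∎

## C Proof of Optimality

Take outcomes in $\{-1,1\}$. The null law has $r=1$ and $Q_0=Q_1=0$. By Le Cam's method, it suffices to find a mixture of laws with constant effect $\Delta\asymp n^{-s/(2s+1)}$ whose $n$-sample distribution is within total variation $1/2$ of the null.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Put $h=n^{-1/(2s+1)}$ and $\Delta=c_1h^s$ for a small constant $c_1$. Then $\Delta\chi(x_1/h)\in H^s(Cc_1)$. The function
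$$d(x_1)=1\{x_1>0\}-\chi(x_1/h)$$
is bounded by one and vanishes for $|x_1|>h$.

**Case $\beta\le\gamma$.** Take $r=1$ and $Q_a(x)=\Delta(a-\chi(x_1/h))$. The effect is $\Delta$, and the likelihood ratio to the null is
$$\Lambda=\prod_i\big(1+Y_i\,\Delta\,d(X_{i1})\big).$$
Under the null, $\mathbb E\Lambda^2\le(1+\Delta^2h)^n\le e^{c_1^2}$. The total variation distance is therefore at most $1/4$ for small $c_1$.

**Case $\gamma<\beta$.** Let $v_0=\mathbb E_\Pi\sin^2X_1$. For $j\in\{2,\dots,m\}$, take
$$r(x)=1-\frac{2\Delta}{v_0}\chi(x_1/h)\sin x_j,\qquad Q_a(x)=\Delta a+\tfrac12\sin x_j.$$
For small $c_1$, this is a law in (2.1) with effect $\Delta$. Its likelihood ratio is
$$\Lambda_j=\prod_ir(X_i)\big(1+Y_iQ_{A_i}(X_i)\big)\le4^n.$$
Integrating the $i$th factor over $X_{ij}$ gives $1+Y_i\Delta\,d(X_{i1})$. So under the null, given $(X_{i1},Y_i)_{i\le n}$, the $\Lambda_j$ are independent with mean $\Lambda$. Hence
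$$\mathbb E\Big|\frac1{m-1}\sum_{j\ge2}\Lambda_j-\Lambda\Big|\le\frac{4^n}{\sqrt{m-1}}.$$
For large $m$, the uniform mixture over $j$ is within total variation $1/2$ of the null. ∎

## D Proof for the Stencil Estimator

All probabilities in this appendix are under $\Pi$. Define the finite measure
$$\tilde\mu(f)=\mathbb E[w'Af(X)]+\mathbb E[1\{\text{accept}\}f(B)].$$
Let $\eta=\tilde\mu(1)$ and $\mu_n=\tilde\mu/\eta$. The first part of $\tilde\mu$ has mass $\mathbb E\,\mathrm{Var}(A\mid Z_{t_1})$. We first show that
$$\eta\ge c\,h\,\ell^{-2k-4}. \tag{D.1}$$

**Step 1: enough noised documents are ambiguous.** Realize $Z_t$ as a standard Brownian motion at time $1-t$, with $X$ its value at time one. This gives each pair $(X,Z_t)$ the law used in the algorithm. Put
$$g_t(z)=\mathbb E A(z+\sqrt t\,\xi),\qquad D_t(z)=\sqrt t\,\nabla g_t(z)=\mathbb E[\xi A(z+\sqrt t\,\xi)].$$
Then $|D_t|\le1$. Let $t_0=h^2$, and let $\mathcal M$ be the event that $g_{t_0}(Z_{t_0})\in[\kappa/4,1-\kappa/4]$.

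Let $\varphi$ be $g_{t_0}$ clipped to that interval, evaluated at $Z_{t_0}$. Since $|\mathbb E\varphi-p|\le\kappa/4$, we have $|\varphi-\mathbb E\varphi|\ge\kappa/2$ outside $\mathcal M$. The Gaussian inequality $\mathbb E|\varphi-\mathbb E\varphi|\le\sqrt{\pi/2}\,\mathbb E|\nabla\varphi|$ (Pisier, 1986) gives
$$\tfrac\kappa2\big(1-\Pr(\mathcal M)\big)\le\sqrt{\pi/2}\,\Pr(\mathcal M)/h.$$
Thus $\Pr(\mathcal M)\ge ch$.

**Step 2: the ambiguity is resolved at some scale.** We follow the martingale $g_t(Z_t)$ as $t$ decreases, in the manner of Eldan (2015). Itô's isometry gives
$$\mathrm{Var}(A\mid Z_{t_0})=\mathbb E\Big[\int_{t_1}^{t_0}|D_t(Z_t)|^2\frac{dt}t+\mathrm{Var}(A\mid Z_{t_1})\ \Big|\ Z_{t_0}\Big].$$
The left side is at least $\kappa/8$ on $\mathcal M$. If $\mathbb E[\mathrm{Var}(A\mid Z_{t_1})\mid\mathcal M]\ge\kappa/16$, then $\eta\ge ch$ and (D.1) holds.

Otherwise, since $\log(t_0/t_1)\le2\ell$, the random level $t$ of the algorithm satisfies
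$$\mathbb E\big[|D_t(Z_t)|^2\mid\mathcal M\big]\ge\kappa/(32\ell).$$
A variable in $[0,1]$ with mean at least $2x$ is at least $x$ with probability at least $x$. So, with probability at least $ch/\ell$, the vector $D=D_t(Z_t)$ satisfies $|D|^2\ge c/\ell$. Fix such a pair $(t,Z_t)$.

**Step 3: the line meets both groups.** We have $\mathbb E|\hat D-D|^2\le m/N$. For large $C_0$, Markov's inequality gives $|\hat D-D|\le|D|/3$ with probability at least $1/2$. In that case $\langle V,D\rangle\ge|D|/2$. Fix such a $V$ as well.

The direction was computed from $Z_t$ and fresh noise. So $X$ is still $N(Z_t,tI_m)$, and $S_0$ is standard normal and independent of $B$. By Cauchy–Schwarz,
$$\langle V,D\rangle^2=\big(\mathbb E\,\mathrm{Cov}(S_0,A\mid B)\big)^2\le\mathbb E\,\mathrm{Var}(A\mid B).$$
Hence, with probability at least $c/\ell$ over $B$, each group has conditional probability at least $\delta=c/\ell$ on the line. This constant $c$ does not depend on $C_0$.

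Now reveal $S_0,\dots,S_{2k+1}$ in turn. Each point falls in a prescribed group, has $|S_j|\le R$, and is $1/R$-separated from its predecessors with probability at least
$$\delta-R^{-2}-(2k+2)/R\ge\delta/2,$$
provided $C_0$ is large. So acceptance has conditional probability at least $(\delta/2)^{2k+2}$. Multiplying the probabilities proves (D.1).

**Step 4: bias and variance.** Let $f\in H^s(C)$. It is Lipschitz because $s\ge1$. The pair $(X,X')$ is exchangeable, so for both $a$,
$$\big|\mathbb E[w'1\{A=a\}f(X)]-\mathbb E[w'Af(X)]\big|\le\mathbb E|f(X)-f(X')|\le C/n.$$
The last step is the Gaussian Poincaré inequality given $Z_{t_1}$.

On acceptance, let $\lambda_j$ be the Lagrange coefficient of $S_j$ for evaluation at zero, using the $k+1$ points of its own group. Then $|\lambda_j|\le R^{2k}$ and $w''=(2k+2)\lambda_0$. Given $(t,B,V)$, the $S_j$ are exchangeable and acceptance is symmetric in them. Therefore
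$$\mathbb E[w''1\{A=a\}f(X)]=\mathbb E\Big[1\{\text{accept}\}\sum_{j:\,A(X^{(j)})=a}\lambda_jf(X^{(j)})\Big].$$
The sum reproduces polynomials of degree $k$ on the line, and all points lie within $Rh$ of $B$. So it differs from $f(B)$ by at most $CR^{2k}(Rh)^s$.

The estimator (4.1) is unchanged if we divide the weights by $\eta$. The rescaled weights satisfy (4.2) for $\mu_n$, with
$$\varepsilon=CR^{2k+s}h^s+\frac C{n\eta},\qquad v=\frac{CR^{4k}}\eta.$$
Lemma 1, (D.1) and the identity $1/(nh)=h^{2s}$ give the risk bound. The computational cost is dominated by the direction step. ∎

## E Proof for the Controlled Direct Effect

We use three standard facts.

- A log-concave variable $T$ with mean zero and variance one has density at most one, and $\mathbb E|T|^d\le(Cd)^d$ (Lovász and Vempala, 2007).
- If $S$ has density $\phi$ with $(-\log\phi)''\ge1$, then $\mathrm{Var}\,S\le1$ and $\mathbb E|S-\mathbb ES|^d\le(C\sqrt d)^d$ (Bakry et al., 2014).
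- (Remez's inequality.) If $P$ is a polynomial of degree at most $d$, and $E$ is a subset of positive measure of an interval $I$, then $\sup_I|P|\le(4|I|/|E|)^d\sup_E|P|$.

**Upper bound.** Work under $\Pi$, conditionally on a ray. Let $\bar s$ and $\rho\le1$ be the mean and standard deviation of $S$, and put $T=(S-\bar s)/\rho$. Let $R=\sqrt{2/\kappa}$ and $\mathcal E=\{A=0,\ |T|\le R\}$. By (N1) and Chebyshev's inequality, $\mathcal E$ has probability at least $\kappa/2$.

Let $P$ have degree less than $d$. By Markov's inequality, $|P(T)|\le(4/\kappa)\,\mathbb E[|P(T)|1_{\mathcal E}]$ on a subset of $\mathcal E$ of probability at least $\kappa/4$. The corresponding values of $T$ have Lebesgue measure at least $\kappa/4$. Remez's inequality on $[-R-|t|,R+|t|]$ then gives
$$|P(t)|\le C^d(1+|t|)^d\,\mathbb E[|P(T)|1_{\mathcal E}]\qquad\text{for all }t.$$
So the functional $P\mapsto\mathbb E[AP(T)]$ has norm at most
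$$\Lambda=C^d\,\mathbb E(1+|T|)^d$$
for the inner product $\mathbb E[P(T)\tilde P(T)1_{\mathcal E}]$. Let $K$ be its Riesz representer among these polynomials, and put $w=K(T)1_{\mathcal E}$. Then $\mathbb E[wP(T)]=\mathbb E[AP(T)]$ and $\mathbb Ew^2\le\Lambda^2$. The two moment bounds give
$$\Lambda\le(Cd)^d,\qquad \rho^d\Lambda\le(C\sqrt d)^d.$$

The $d$th derivative of $f=rQ_0$ along the ray is at most $C^d$. Taylor expansion at $\bar s$ therefore yields
$$|\mathbb E[(w-A)f(X)]|\le\frac{C^d}{d!}\Big(\Lambda(\rho R)^d+\mathbb E|\rho T|^d\Big)\le C^dd^{-d/2}.$$

These bounds hold on almost every ray. Returning to the true law,
$$\mathrm{CDE}=\frac{\mathbb E[AY]-\mathbb E_\Pi[Af]}{\mathbb EA},\qquad \mathbb E[wY]=\mathbb E_\Pi[wf],\qquad \mathbb EA\ge\kappa/L.$$
Estimate the CDE by $\sum_i(A_i-w_i)Y_i/\sum_iA_i$, clipped to $[-2,2]$. By the ratio argument of Lemma 1, its root mean squared error is at most
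$$C^d\big(d^{-d/2}+d^dn^{-1/2}\big).$$
Let $d\ge4$ be the smallest even integer with $d^{3d}\ge n$. Then $d^d=n^{1/3+o(1)}$ and $C^d=n^{o(1)}$, which gives $n^{-1/6+o(1)}$.

**Lower bound.** Keep this $d$. Let $\Pi$ have density proportional to $\exp(-\sqrt d\,x-x^2/2)$ on $(0,\infty)$, and treat the documents above its median. The median is at most $d^{-1/2}$, by comparison with the exponential law. Take outcomes in $\{-1,1\}$, $r=1$ and $Q_1=0$, and compare
$$Q_0=0\qquad\text{with}\qquad Q_0(x)=\tfrac12\sin^d(x/d).$$
The second function has frequencies of size at most one, with Fourier coefficients of total modulus $1/2$. So it is band-limited.

On controls it is at most $\frac12d^{-3d/2}\le\frac12n^{-1/2}$. The two sample laws therefore have chi-squared divergence at most $e^{1/4}-1$. The interval $[\sqrt d,2\sqrt d]$ is treated and has probability at least $e^{-4d}$. On it, $\sin(x/d)\ge1/(2\sqrt d)$. Since $d$ is even, $Q_0\ge0$ everywhere, so the two CDEs differ by at least
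$$e^{-4d}(2\sqrt d)^{-d}=n^{-1/6+o(1)}.$$
Le Cam's method completes the proof. ∎

## F Proof for Discrete Tokens

Expectations and norms in this appendix are under $\Pi$.

**Step 1: an isoperimetric inequality.** Let $x^{j}$ be $x$ with token $j$ resampled. Put $\Gamma_jf(x)=\frac12\mathbb E(f(x^j)-f(x))^2$ and $\Gamma=\sum_j\Gamma_j$. We claim that
$$\mathbb E|f-\mathbb Ef|\le\frac\pi{\sqrt2}\,\mathbb E\sqrt{\Gamma f}. \tag{F.1}$$
Inequalities of this form appear in Bobkov and Götze (1999). We include a proof by the semigroup method of Ledoux (1994).

Let $P_t$ resample each token with probability $1-e^{-t}$, and let $P_t^{-j}$ do so for all tokens except $j$. By Jensen's inequality,
$$\Gamma_j(P_tg)\le e^{-2t}P_t^{-j}\Gamma_jg\le e^{-t}P_t\Gamma_jg.$$
For $|g|\le1$, it follows that
$$1\ge P_tg^2-(P_tg)^2=2\int_0^tP_y\Gamma(P_{t-y}g)\,dy\ge2(e^t-1)\,\Gamma(P_tg).$$
Writing $\Gamma(\cdot,\cdot)$ for the associated bilinear form, we get
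$$\mathrm{Cov}(f,g)=\int_0^\infty\mathbb E\,\Gamma(f,P_tg)\,dt\le\mathbb E\sqrt{\Gamma f}\int_0^\infty\frac{dt}{\sqrt{2(e^t-1)}}.$$
The integral equals $\pi/\sqrt2$. Taking $g=\mathrm{sign}(f-\mathbb Ef)$ gives (F.1).

**Step 2: duality.** Put $\varepsilon=\max(n^{-1/3},12m^{-1/2})$. We may assume $\varepsilon\le1$, since otherwise the upper bound is trivial. Put $R^2=160/(\kappa\varepsilon)$.

Let $\mathcal D$ be the set of functions that change by at most $m^{-1/2}$ when one token is replaced. Let $\mu$ range over probability measures, and let $w_a$ range over functions supported on $\{A=a\}$ with $\|w_a\|_2\le R$. These variables form a compact convex set. The minimax theorem gives
$$\min_{\mu,w_0,w_1}\ \sup_{f_0,f_1\in\mathcal D}\ \sum_a\big(\mu(f_a)-\mathbb E[w_af_a]\big)=\sup_{f_0,f_1\in\mathcal D}\Big(\theta-R\sum_a\|f_a1\{A=a\}\|_2\Big), \tag{F.2}$$
where $\theta=\min_x(f_0+f_1)(x)$. We show that the right side is at most $\varepsilon$. It suffices to consider $\theta>\varepsilon$.

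Let $\mathcal B=\{x:f_{A(x)}(x)>\theta/4\}$. Outside $\mathcal B$, controls have $f_0\le\theta/4$ and treated documents have $f_0\ge3\theta/4$. Let $\varphi$ be $f_0$ clipped to $[\theta/3,2\theta/3]$. Since $m^{-1/2}\le\theta/12$, we have $\Gamma\varphi=0$ outside $\mathcal B$. Everywhere, $\Gamma\varphi\le1/2$. Thus (F.1) gives
$$\mathbb E|\varphi-\mathbb E\varphi|\le\tfrac\pi2\,\Pi(\mathcal B).$$

If $\Pi(\mathcal B)\le\kappa/2$, then $\varphi$ takes each of the values $\theta/3$ and $2\theta/3$ with probability at least $\kappa/2$. The left side is then at least $\kappa\theta/6$. In either case, $\Pi(\mathcal B)\ge\kappa\varepsilon/10$. Hence
$$R\sum_a\|f_a1\{A=a\}\|_2\ge R\,\frac\theta4\sqrt{\frac{\kappa\varepsilon}{10}}=\theta,$$
and (F.2) is at most $\varepsilon$.

The set $\mathcal D$ is symmetric and contains zero. So a minimizer in (F.2) satisfies $|\mu(f)-\mathbb E[w_af]|\le\varepsilon$ for both $a$ and all $f\in\mathcal D$. The functions $r,rQ_0,rQ_1$ lie in $C\mathcal D$, and $R^2/n\le C\varepsilon^2$. Lemma 1 gives the upper bound.

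**Step 3: lower bound.** Let $X$ be uniform on $\{-1,1\}^m$, and put $S=m^{-1/2}\sum_jX_j$ and $A=1\{S>0\}$.

If $h=n^{-1/3}\ge m^{-1/2}$, then $\Pi(|S|\le h)\le Ch$. The first construction of Appendix C, with $s=1$ and $S$ in place of $x_1$, gives the lower bound $cn^{-1/3}$.

Otherwise take $r=1$ and $Q_a(x)=m^{-1/2}(a-A(x))$. This law has constant effect $m^{-1/2}$, and its observed data have exactly the null distribution. This gives the lower bound $cm^{-1/2}$. ∎
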